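# Performance Guarantees for Score-Driven Filters without Strong Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The available error bounds for score-driven filters cover a parameter with a unit root only if the postulated log density is strongly concave. The standard duration and volatility models violate this condition. We remove it and determine what must take its place. Suppose that the log density is concave and that a curvature-capped Kullback–Leibler divergence grows at least like $\|x\|^{1+\nu}$ in the error $x$, where $0\le\nu\le1$. We prove an explicit, dimension-free bound on the mean squared error at every date, under misspecification. It covers the implicit filter at every learning rate, and the explicit filter if the score is Lipschitz and the learning rate is small. The bound requires moments of order $2/\nu$ for the drift of the parameter, $4/(1+\nu)$ for its conditional volatility and $3-\nu$ for its increments. All three orders equal two under strong concavity, and none can be lowered. For location and scale families we also find the exact speed limit for tracking. In five standard scale models, the implicit filter tracks a symmetric random walk with bounded mean squared error if and only if the increments have a finite third moment.

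**Keywords:** Error bounds; Implicit gradient methods; Misspecification; Unit roots

## 1 Introduction

Many time-series models let a parameter of the observation density, such as a volatility or an expected duration, move over time. Score-driven filters estimate it recursively by stepping along the gradient of a postulated log density. The explicit (ESD) filter takes this gradient at the prediction (Creal et al., 2013; Harvey, 2013). The implicit (ISD) filter takes it at the update (Lange et al., 2026). A basic question is whether the mean squared error (MSE) stays bounded when the density may be misspecified and the parameter may wander without limit.

Donker van Heel et al. (2024, Theorem 1) show that it does under three main conditions. The pseudo-true increments have bounded second moments, the score has bounded variance, and the log density is strongly concave. Their revised treatment (Donker van Heel et al., 2026) admits other log densities. It builds on a uniform contraction coefficient, however, which without strong concavity falls below one only if the prediction step is mean reverting. For a parameter with a unit root, strong concavity thus remains in force. None of the nine models of Koopman et al. (2016) used in their simulations has this property.

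This article replaces strong concavity by a growth condition whose weakest form only concerns curvature near the pseudo-true parameter. Theorem 1 bounds the MSE of both filters under this condition. It assumes no stationarity, independence or Markov structure. For slowly moving parameters it gives the same rates as strong concavity does.

Theorem 2 treats location and scale families, in any dimension. It shows that the filters can follow any drift below the learning rate times the asymptotic slope of the Kullback–Leibler divergence, and that this constant is exact. For the ISD filter it also dispenses with a finite score variance.

Theorem 3 shows that these results are sharp. It characterizes the location and scale families in which second moments of the increments suffice. It also shows that each of the three moment orders in Theorem 1 is necessary in every scalar family of the corresponding growth. Finally, we settle whether a random walk can be tracked in each of the seven log-concave models of Koopman et al. (2016).

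## 2 Implicit and explicit score-driven filters

### 2.1 Problem setting

Let $\mathcal F_t$ contain the observations and true states up to time $t$. Let $\mathcal G_t$ contain $\mathcal F_{t-1}$ and the true state at time $t$. We write $\mathrm E_{t-1}$ for a regular version of $\mathrm E[\,\cdot\mid\mathcal F_{t-1}]$.

The researcher postulates a log density $\ell(y_t|\theta)$ with $\theta\in\mathbb R^d$. The pseudo-true parameter $\theta_t^\star$ is the $\mathcal G_t$-measurable minimizer of the Kullback–Leibler (KL) divergence from the law of $y_t$ given $\mathcal G_t$. We assume its first-order condition: the score $s_t:=\nabla\ell(y_t|\theta_t^\star)$ is integrable and $\mathrm E[s_t|\mathcal G_t]=0$.

### 2.2 Filter specification

Both filters predict by $\theta_{t|t-1}=\omega+\Phi\theta_{t-1|t-1}$, where $\|\Phi\|_2\le1$. Given a learning rate $\eta>0$, they update by

$$\text{ISD: }\ \theta_{t|t}=\theta_{t|t-1}+\eta\nabla\ell(y_t|\theta_{t|t}),\qquad \text{ESD: }\ \theta_{t|t}=\theta_{t|t-1}+\eta\nabla\ell(y_t|\theta_{t|t-1}).$$

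A static learning-rate matrix $H\succ0$ reduces to $\eta=1$ in the coordinates $H^{-1/2}\theta$. Define the filtering error and the state innovation by

$$e_t:=\theta_{t|t}-\theta_t^\star,\qquad u_t:=\theta_t^\star-\omega-\Phi\theta_{t-1}^\star .$$

The prediction error is then $x_t=\Phi e_{t-1}-u_t$. Under the *identity prediction*, $\omega=0$ and $\Phi=I_d$, the innovation $u_t$ is the increment of $\theta_t^\star$. Our loss is $\mathrm{MSE}_t:=\mathrm E\|e_t\|^2$. Throughout, $e_0$ and each $u_t$ are square integrable.

### 2.3 Differences with the literature

Besides the two papers of Donker van Heel et al., the closest work is Livieri and Palmari (2026, Theorem 3.1). They determine which stationary moments of the error are finite for scalar explicit scale filters, including at a unit root. Their shocks are i.i.d., and their state shocks have an exponential moment. They point out that their classification does not cover the implicit recursion. Our bounds cover that recursion, in any dimension, with dependent and heavy-tailed state shocks.

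In optimization, Cutler et al. (2023) bound the tracking error for strongly convex smooth objectives. Patrascu and Necoara (2018) and Asi and Duchi (2019) analyze proximal updates for a static target and allow a random strong-convexity constant. The use of Moreau envelopes below comes from that literature. For linear regression, excitation conditions replace pathwise curvature in Guo and Ljung (1995).

That a constant restoring force costs one moment is classical in queueing (Kiefer and Wolfowitz, 1956). Pemantle and Rosenthal (1999) treat adapted sequences with constant negative drift and bounded conditional $p$-th moments of the increments. They bound moments of order below $p-1$ and show that the endpoint fails. Our Lemma 3 reaches the endpoint for the MSE by assuming a common tail envelope. It also allows sublinear restoring forces and unbounded conditional means and variances. Its use of a sequence of Lyapunov functions follows Tuominen and Tweedie (1994) and Douc et al. (2004). One of our lower bounds uses the familiar single-big-jump argument (e.g. Zachary, 2004).

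## 3 Illustration: volatility with a unit root

For Gaussian observations with variance $e^\theta$, the score is $(y^2e^{-\theta}-1)/2\ge-1/2$. Under the identity prediction, neither filter can lower its estimate by more than $\eta/2$ per period. Large errors therefore decay linearly, and no geometric contraction is available.

More generally, suppose an error of size $L$ is reduced by about $L^\nu$ per period.

- A persistent slope $X$ in the state sustains an error $X^{1/\nu}$.
- A persistent volatility $X$ sustains an error $L$ with $L^{1+\nu}=X^2$.
- A single jump $X$ produces a squared error $X^2$ for about $X^{1-\nu}$ periods.

The resulting losses are $X^{2/\nu}$, $X^{4/(1+\nu)}$ and $X^{3-\nu}$. This calculation is only motivation. The next section establishes that these exponents are exact.

## 4 Theory: Error bounds without strong concavity

### 4.1 Assumptions

**Assumption 1 (Concavity)** *The function $\ell(y|\cdot)$ is concave and continuously differentiable on $\mathbb R^d$. For the ESD filter only, its gradient is $\beta$-Lipschitz and $\eta\beta\le1$.*

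For $\gamma>0$, define

$$D_t(x):=\ell(y_t|\theta_t^\star)+s_t'x-\ell(y_t|\theta_t^\star+x),\qquad D_t^\gamma(x):=\min_v\Big\{D_t(v)+\frac\gamma2\|x-v\|^2\Big\}.$$

Both functions are convex, nonnegative and zero at the origin. The conditional mean of $D_t(x)$ is the excess KL divergence caused by an error $x$. The Moreau envelope $D_t^\gamma$ caps the curvature at $\gamma$, so that rare but very informative observations do not count for too much.

**Assumption 2 (Growth exponent $\nu$)** *There are $\alpha,\gamma,r>0$ and $\nu\in[0,1]$ such that, almost surely, for all $t$ and $x$,*

$$\mathrm E_{t-1}D_t^\gamma(x)\ \ge\ \frac\alpha2\,\|x\|^2\big(1+\|x\|^2/r^2\big)^{-(1-\nu)/2}.$$

**Lemma 1 (Sufficient conditions)** *Let Assumption 1 hold.*

*(a) Suppose that, with probability at least $\pi>0$ given $\mathcal F_{t-1}$, we have $D_t(x)\ge\alpha_0\|x\|^2/2$ for all $\|x\|\le r$. Then Assumption 2 holds with $\nu=0$, any $\gamma$, and $\alpha=\pi\alpha_0\gamma/(\alpha_0+\gamma)$.*

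*(b) Suppose that $\mathrm E_{t-1}D_t(x)\ge\alpha_0\|x\|^2/2$ and $\mathrm E_{t-1}\|\nabla D_t(x)\|^2\le\beta_0^2\|x\|^2$ for all $\|x\|\le r$. Then Assumption 2 holds with $\nu=0$, $\gamma=2\beta_0^2/\alpha_0$ and $\alpha=\alpha_0/2$.*

*(c) If the inequalities in (a) or (b) hold for all $x$, we may take $\nu=1$.*

*(d) If the score is $\beta$-Lipschitz, then $D_t^{2\beta}\ge D_t/2$.*

Strong concavity is the special case of (a) and (c) with $\pi=1$. Part (b) allows every realized Hessian to be singular, as in a regression with time-varying coefficients.

The size of the disturbances enters through three quantities:

$$A_t:=\|\mathrm E_{t-1}u_t\|,\qquad Z_t:=2\big(\|u_t\|+\eta\|s_t\|\big),\qquad S_t:=(\mathrm E_{t-1}Z_t^2)^{1/2}.$$

An *envelope* of a nonnegative sequence $\{X_t\}$ is a random variable $\bar X$ with $\mathrm P(X_t>v)\le\mathrm P(\bar X>v)$ for all $t$ and $v$. This restricts only the marginal laws. An identically distributed sequence has envelope $X_1$. By Markov's inequality, a sequence bounded in $L^{p'}$ has an envelope in $L^p$ for every $p<p'$.

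### 4.2 Error bounds

Put

$$\lambda:=\frac\alpha2\min\{\eta,1/\gamma\},\qquad \rho(w):=\lambda\,(1+w/r^2)^{-(1-\nu)/2},\qquad \Psi_p(v):=\max\{v^2,\ r^{2-p}v^p\}.\tag{1}$$

For $p=\infty$, let $\Psi_\infty(v)=v^2$ if $v\le r$ and $\Psi_\infty(v)=\infty$ otherwise. Since $D_t^\gamma(x)\le\gamma\|x\|^2/2$, we have $\alpha\le\gamma$ and hence $\lambda\le1/2$.

**Theorem 1 (MSE bounds under misspecification)** *Let Assumptions 1 and 2 hold, and consider either filter.*

*1) If $\bar A,\bar S,\bar Z$ are envelopes of $\{A_t\},\{S_t\},\{Z_t\}$, then for every $t$,*

$$\begin{aligned}\mathrm{MSE}_t\ \le\ &\mathrm E\frac{\|e_0\|^2}{\big(1+t\rho(\|e_0\|^2)/4\big)^2}+\frac54\,\mathrm E\,\Psi_{2/\nu}\Big(\frac{23\bar A}{\lambda}\Big)\\&+\frac54\,\mathrm E\,\Psi_{4/(1+\nu)}\Big(\frac{11\bar S}{\sqrt\lambda}\Big)+\frac{114}{\lambda}\,\mathrm E\,\Psi_{3-\nu}(\bar Z).\end{aligned}\tag{2}$$

*The first term vanishes as $t\to\infty$.*

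*2) If $\nu=1$, no envelopes are needed:*

$$\mathrm{MSE}_t\le(1-\lambda/2)^t\,\mathrm{MSE}_0+\frac4{\lambda^2}\sup_j\mathrm EA_j^2+\frac2\lambda\sup_j\mathrm EZ_j^2.\tag{3}$$

For the filters considered here, part 2 recovers the finite-MSE guarantee of Donker van Heel et al. (2024, Theorem 1) under their moment conditions and a weaker curvature condition. Part 1 extends the guarantee to all $\nu<1$. If the innovations are martingale differences, then $\bar A=0$ and the ISD learning rate is unrestricted even for $\nu=0$.

**Corollary 1.1 (Slowly moving parameters)** *Let Assumptions 1 and 2 hold, with $\mathrm E_{t-1}\|s_t\|^4\le\sigma^4$ and $\mathrm E_{t-1}\|u_t\|^4\le q^4$. Let $q\to0$ with the other constants fixed. The choice $\eta=q^{2/3}$ gives $\limsup_t\mathrm{MSE}_t=O(q^{2/3})$. If $A_t\equiv0$, the choice $\eta=q$ gives $\limsup_t\mathrm{MSE}_t=O(q)$.*

The first order is the one Cutler et al. (2023) obtain under strong convexity. The second is that of the Kalman filter in the local level model, so it cannot be improved.

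### 4.3 Speed limit and necessity

**Definition 1 (Homogeneous model)** *A model is homogeneous if, for any state process, the random function*

$$g_t(x):=\ell(y_t|\theta_t^\star)-\ell(y_t|\theta_t^\star+x)=D_t(x)-s_t'x$$

*is independent of $\mathcal G_t$ and has a fixed law. We then write $K(x):=\mathrm Eg_1(x)$ and $\kappa:=\inf_{\|v\|=1}\lim_{R\to\infty}K(Rv)/R$.*

Location families and log-scale families with i.i.d. noise are homogeneous, whether or not the noise law is correctly specified. If the pseudo-true parameter is unique, then $\kappa>0$. Indeed, $K$ is convex and lower semicontinuous, so $\kappa\ge\min_{\|v\|=1}K(v)$.

Let $\xi_t$ be the filtering error that would result from a perfect prediction $x_t=0$. For the ESD filter, $\xi_t=\eta s_t$. For the ISD filter, $\xi_t$ can have much lighter tails than $s_t$.

**Theorem 2 (Exact speed limit)** *Consider a homogeneous model satisfying Assumption 1, and either filter.*

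*1) Suppose that $A_t\le a$ for a constant $a<\eta\kappa$, and that $\mathrm E\|\xi_1\|^3<\infty$. Suppose also that $\{\|u_t\|\}$ has an envelope in $L^3$ and $\{\mathrm E_{t-1}\|u_t\|^2\}$ has one in $L^2$. Then $\sup_t\mathrm{MSE}_t<\infty$.*

*2) Under the identity prediction, for every $a>\eta\kappa$ there is a linear trend with $\|u_t\|=a$ for which $\mathrm{MSE}_t\to\infty$.*

The next result shows that the moment conditions of Theorem 1 reflect the behavior of the filters.

**Theorem 3 (Necessary and sufficient conditions)** *Consider a homogeneous model satisfying Assumption 1, with the identity prediction and $\mathrm E\|s_1\|^2<\infty$.*

*1) The ISD filter has $\sup_t\mathrm{MSE}_t<\infty$ for every state process with $\sup_t\mathrm E\|u_t\|^2<\infty$ if and only if*

$$\liminf_{\|x\|\to\infty}\ \mathrm ED_1^{1/\eta}(x)/\|x\|^2>0.$$

*2) Let $d=1$ and let $e_0$ be constant. Suppose that Assumption 2 holds with $\nu<1$, that $K(x)=O(|x|^{1+\nu})$ on at least one half-line, and that $\mathrm E|s_1|^{3-\nu}<\infty$. Let $X,X_1,X_2,\dots$ be i.i.d. and symmetric with finite variance, and let $N_t$ be i.i.d. standard normal. Take these two sequences and $\{g_t\}$ to be independent. For either filter:*

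| | *State increments* | *$\sup_t\mathrm{MSE}_t<\infty$ if and only if* |
|---|---|---|
| (i) | $u_t=X$, with $\nu>0$ | $\mathrm E\lvert X\rvert^{2/\nu}<\infty$ |
| (ii) | $u_t=XN_t$ | $\mathrm E\lvert X\rvert^{4/(1+\nu)}<\infty$ |
| (iii) | $u_t=X_t$ | $\mathrm E\lvert X\rvert^{3-\nu}<\infty$ |

*When the moment is infinite, even the time-averaged MSE tends to infinity.*

**Example 1 (Every exponent occurs)** Take the correctly specified location model $\ell(y|\theta)=\text{const}-\phi(y-\theta)$ with $\phi(v)=(1+v^2)^{(1+\nu)/2}$. Here $0<\phi''\le2$, so $K$ is continuous and positive away from zero. By dominated convergence, $K(x)/x^2$ has a positive limit at zero and $K(x)/|x|^{1+\nu}\to1$ at infinity. Lemma 1(d) gives Assumption 2, and Theorem 3(2) applies for each $\nu\in[0,1)$.

## 5 Application to standard models

Seven of the nine models of Koopman et al. (2016) are log-concave in the parameter: five scale models and two count models.

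**Scale models.** Four of the scale models have

$$g_t(x)=c\{\epsilon_t(e^{-kx}-1)+kx\},$$

with i.i.d. $\epsilon_t>0$ of mean one, so that $\kappa=c|k|$. The pair $(c,k)$ is $(1,-1)$ for the exponential model and $(1/2,1)$ for Gaussian volatility. It is $(m,1)$ for the gamma model and $(1,m)$ for the Weibull model, where $m$ is the shape parameter.

The fifth is Student's $t$ volatility with $m>2$ degrees of freedom. With $\epsilon_t=y_t^2e^{-\theta_t^\star}/(m-2)$,

$$g_t(x)=\frac x2+\frac{m+1}2\log\frac{1+\epsilon_te^{-x}}{1+\epsilon_t},\qquad \kappa=\frac12,\qquad\beta=\frac{m+1}8.$$

In all five models $g_t''$ is continuous and positive, so Lemma 1(a) gives $\nu=0$. Moreover, $K$ grows linearly on a half-line and $s_t$ has all moments. Theorem 3(2)(iii) therefore yields the following.

**Corollary 3.1** *In each of the five correctly specified scale models, let the state be a random walk with i.i.d. symmetric increments of finite variance, independent of the observation noise. For every $\eta>0$, the ISD filter with identity prediction and constant $e_0$ has bounded MSE if and only if $\mathrm E|u_1|^3<\infty$. The same holds for the ESD filter in the Student's $t$ model when $\eta\le8/(m+1)$.*

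In the other four models the ESD error contains the term $\eta ck\,\epsilon_te^{-kx_t}$. Its MSE is therefore already infinite at $t=1$ if $\mathrm Ee^{2ku_1}=\infty$, as happens for Student's $t$ increments.

**Heavy-tailed observations.** Apply the Gaussian volatility filter to $y_t=e^{\theta_t^\star/2}\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. standardized Student's $t$ with $m>2$ degrees of freedom. Let $u_t$ be i.i.d. centered Gaussian. Livieri and Palmari (2026, Corollary 3.2) show that the explicit filter has finite stationary MSE exactly when $m>6$ if $\Phi=1$, and exactly when $m>4$ if $0\le\Phi<1$.

For the ISD filter, $\xi_t=\eta(\varepsilon_t^2e^{-\xi_t}-1)/2$, which implies $-\eta/2\le\xi_t\le\max\{0,\log\varepsilon_t^2\}$. Theorem 2 thus gives bounded MSE for every $m>2$, every $\eta>0$ and every $|\Phi|\le1$. This includes the range $m\le4$, where the score has infinite variance.

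**Count models.** Here the information in an observation vanishes as $\theta_t^\star\to-\infty$, so Assumption 2 fails for a random walk. No other filter can overcome this.

**Proposition 1** *Let $y_t$ be Poisson or negative binomial with mean $e^{\theta_t^\star}$, where $\theta_t^\star$ is a driftless Gaussian random walk with increment variance $q^2>0$. Every estimator $\hat\theta_t(y_1,\dots,y_t)$ satisfies $\mathrm E(\hat\theta_t-\theta_t^\star)^2\to\infty$.*

## 6 Conclusion

Score-driven filters can track a non-stationary parameter without strong concavity. The growth of the KL divergence determines how many moments the drift, volatility and increments of the parameter must have, and we have found these three orders exactly. Our results assume a concave log density, a static learning rate and a non-expansive prediction step. They do not cover the two non-concave dependence models of Koopman et al. (2016). The constants in (2) and (3) are not optimized, and under strong concavity earlier bounds can be numerically smaller.

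# Appendix

## A Preliminaries and proof of Lemma 1

We drop time indices where possible and use three standard facts.

First, the minimizer $v$ in the definition of $D^\gamma(x)$ is a 1-Lipschitz function of $x$. It vanishes at $x=0$.

Second, if $D$ is convex with $\beta$-Lipschitz gradient, then (Nesterov, 2018, Theorem 2.1.5)

$$\frac1{2\beta}\|\nabla D(v)-\nabla D(x)\|^2\le D(v)-D(x)-\nabla D(x)'(v-x)\le\frac\beta2\|v-x\|^2.\tag{4}$$

Third, replacing $D$ by its tangent at $x$ in the definition of $D^\gamma(z)$ gives

$$D^\gamma(z)\ge D(x)+\nabla D(x)'(z-x)-\frac{\|\nabla D(x)\|^2}{2\gamma}.\tag{5}$$

*Proof of Lemma 1.* In (a), if $\|x\|\le r$, the minimizer also lies in that ball. On the stated event, therefore,

$$D^\gamma(x)\ge\min_v\Big\{\frac{\alpha_0}2\|v\|^2+\frac\gamma2\|x-v\|^2\Big\}=\frac{\alpha_0\gamma}{2(\alpha_0+\gamma)}\|x\|^2.$$

In (b), take conditional expectations in (5) with $z=x$. In both cases $\mathrm E_{t-1}D^\gamma(x)\ge\alpha\|x\|^2/2$ for $\|x\|\le r$. Under (c) this holds for all $x$.

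For $\|x\|>r$, convexity gives $D^\gamma(x)\ge(\|x\|/r)D^\gamma(rx/\|x\|)$. The conditional mean is then at least $\alpha r\|x\|/2$, which gives Assumption 2 with $\nu=0$.

For (d), inequality (4) at $x=0$ gives $\|\nabla D\|^2\le2\beta D$. Insert this in (5) with $z=x$. ∎

## B Proof of Theorem 1 and Corollary 1.1

Let $T_t$ map the prediction error to the filtering error, so that $e_t=T_t(x_t)$. With $z=x+\eta s$, the value $e=T(x)$ satisfies

$$\text{ISD: }\ e=z-\eta\nabla D(e),\qquad\text{ESD: }\ e=z-\eta\nabla D(x).$$

Both maps are 1-Lipschitz. For the ISD filter, $e$ is the minimizer in $D^{1/\eta}(z)$. For the ESD filter, add the left inequality of (4) to its counterpart with $x$ and $v$ exchanged, and use $\eta\beta\le1$.

**Lemma 2 (One update)** *Under Assumption 1, both filters satisfy*

$$\|T(x)\|^2\le\|z\|^2-2\eta D^{1/\eta}(z)+\eta^2\|s\|^2.\tag{6}$$

*Consequently, with $b_t=\Phi e_{t-1}$ and $h=\min\{\eta,1/\gamma\}$,*

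$$\|e_t\|^2\le\|b_t\|^2-hD_t^\gamma(b_t)+2b_t'(\eta s_t-u_t)+Z_t^2.\tag{7}$$

*Proof.* For the ISD filter, convexity gives $e'\nabla D(e)\ge D(e)$. Hence

$$\|z\|^2=\|e\|^2+2\eta e'\nabla D(e)+\|z-e\|^2\ge\|e\|^2+2\eta D^{1/\eta}(z).$$

For the ESD filter, let $p=\nabla D(x)$ and apply (4) with $1/\eta$ in place of $\beta$. The choices $v=0$ and $v=z$ give

$$p'x\ge D(x)+\frac\eta2\|p\|^2,\qquad D(z)\le D(x)+\eta p's+\frac\eta2\|s\|^2.$$

Therefore

$$\|z-\eta p\|^2\le\|z\|^2-2\eta\{D(x)+\eta p's\}\le\|z\|^2-2\eta D(z)+\eta^2\|s\|^2.$$

Since $D\ge D^{1/\eta}$, this proves (6).

At $x=x_t$ we have $z=b+\Delta$ with $\Delta=\eta s-u$. Since $h\le\eta$ and $h\gamma\le1$, we have $\eta D^{1/\eta}\ge hD^\gamma$. From $\|b-v\|^2\le2\|z-v\|^2+2\|\Delta\|^2$ and $D\ge0$, we also have $D^\gamma(b)\le2D^\gamma(z)+\gamma\|\Delta\|^2$. Thus (6) yields

$$\|e\|^2\le\|b\|^2-hD^\gamma(b)+2b'\Delta+2\|\Delta\|^2+\eta^2\|s\|^2.$$

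The last two terms sum to at most $Z^2$. ∎

**Lemma 3 (Moment bound under a sublinear restoring force)** *Let $\rho$ and $\Psi_p$ be as in (1), for arbitrary $\lambda\in(0,1/2]$, $r>0$ and $\nu\in[0,1]$. Let $w_t\ge0$, $Q_t$, $M_t$ and $Z_t$ be adapted, with $\mathrm Ew_0<\infty$. Let $A_t,B_t\ge0$ be $\mathcal F_{t-1}$-measurable, and put $S_t^2=\mathrm E_{t-1}Z_t^2$. Suppose that*

$$w_t\le B_t^2-Q_t+2B_tM_t+Z_t^2,\qquad B_t^2\le w_{t-1},\qquad 0\le Q_t\le B_t^2/2,\qquad|M_t|\le Z_t,$$

$$\mathrm E_{t-1}Q_t\ge\rho(B_t^2)B_t^2,\qquad\mathrm E_{t-1}M_t\le A_t.$$

*Then $\mathrm Ew_t$ is at most the right-hand side of (2), with $w_0$ in place of $\|e_0\|^2$.*

*Proof.* We may assume that the right-hand side is finite. Then every $Z_t^2$ and $w_t$ is integrable, and $23\bar A\le\lambda r$ if $\nu=0$.

*Step 1: Lyapunov functions.* For $n\ge0$, define

$$f_n(w):=\big(1+n\rho(w)/4\big)^{-2},\qquad F_n(w):=wf_n(w).$$

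We have $f_n=\varphi(\rho^{-2})$, where $\varphi(k)=(1+ck^{-1/2})^{-2}$ and $c=n/4$. The derivative $\varphi'(k)=c(\sqrt k+c)^{-3}$ is nonnegative and nonincreasing. The function $\rho^{-2}=\lambda^{-2}(1+w/r^2)^{1-\nu}$ is concave and nondecreasing. So $f_n$ is positive, concave and nondecreasing, which implies

$$0\le wf_n'(w)\le f_n(w),\qquad 0\le F_n'\le2f_n,\qquad F_n(4w)\le16F_n(w).\tag{8}$$

Next, $f_{n+1}/f_n\ge(1+\rho/4)^{-2}\ge1-\rho/2$. Together with an integral comparison, this gives

$$(1-\rho/2)F_n\le F_{n+1},\qquad\sum_{n\ge0}f_n\le1+\frac4\rho\le\frac5\rho.\tag{9}$$

*Step 2: a pathwise inequality.* Fix $n$ and $t$. Write $w=B_t^2$, and let $f,f',F,F'$ denote $f_n,f_n',F_n,F_n'$ evaluated at $w$. We claim that

$$F_n(w_t)\le F-fQ+2F'BM+20fZ^2+16F_n(Z^2).\tag{10}$$

Suppose first that $Z\le B$, and put $J=2BM+Z^2$. Then $|J|\le3BZ$, so

$$(J-Q)^2\le2J^2+2Q^2\le18wZ^2+wQ.$$

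Since $0\le w_t\le w+J-Q$, monotonicity of $F_n$ and concavity of $f_n$ give

$$\begin{aligned}F_n(w_t)&\le(w+J-Q)\{f+f'(J-Q)\}\\&=F+(f+wf')(J-Q)+f'(J-Q)^2\\&\le F-fQ+2F'BM+(f+19wf')Z^2.\end{aligned}$$

By (8), this implies (10).

Now suppose that $Z>B$. Then $w_t\le4Z^2$, so $F_n(w_t)\le16F_n(Z^2)$. The remaining terms of (10) have a nonnegative sum, because $F-fQ\ge0$ and $2F'BM\ge-4fZ^2$.

*Step 3: conditional expectations.* From (10) and (8),

$$\begin{aligned}\mathrm E_{t-1}F_n(w_t)\le\ &\Big(1-\frac{\rho(w)}2\Big)F+f\Big\{4BA_t-\frac{\rho(w)w}4\Big\}\\&+f\Big\{20S_t^2-\frac{\rho(w)w}4\Big\}+16\,\mathrm E_{t-1}F_n(Z_t^2).\end{aligned}$$

The functions $\sqrt w\rho(w)$ and $w\rho(w)$ are continuous and strictly increasing from zero. Define increasing functions $W_1$ and $W_2$ by

$$\sqrt{W_1(A)}\,\rho(W_1(A))=16A,\qquad W_2(S)\,\rho(W_2(S))=80S^2.$$

For $\nu=0$, the first equation is solvable because $16A<\lambda r$.

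The first expression in braces is nonpositive when $w\ge W_1(A_t)$. Otherwise its product with $f$ is at most

$$4A_t\sqrt{W_1}\,f_n(W_1)=\tfrac14(\rho F_n)(W_1),\qquad W_1=W_1(A_t).$$

In the same way, the second product is at most $\frac14(\rho F_n)(W_2(S_t))$.

Both $F_n$ and $\rho F_n=(w\rho)f_n$ are nondecreasing. After taking expectations we may therefore replace $A_t,S_t,Z_t$ by their envelopes. Using (9) and $w\le w_{t-1}$, we obtain

$$\mathrm EF_n(w_t)\le\mathrm EF_{n+1}(w_{t-1})+\tfrac14\mathrm E(\rho F_n)(W_1(\bar A))+\tfrac14\mathrm E(\rho F_n)(W_2(\bar S))+16\,\mathrm EF_n(\bar Z^2).$$

*Step 4: summation.* Apply this inequality with index $n$ at date $t-n$, for $n=0,\dots,t-1$. Since $F_0(w)=w$, the second part of (9) gives

$$\mathrm Ew_t\le\mathrm EF_t(w_0)+\tfrac54\mathrm EW_1(\bar A)+\tfrac54\mathrm EW_2(\bar S)+80\,\mathrm E\big[\bar Z^2/\rho(\bar Z^2)\big].$$

It remains to use $\rho(w)\ge(\lambda/\sqrt2)\min\{1,r/\sqrt w\}^{1-\nu}$, together with $16\sqrt2<23$ and $80\sqrt2<114<11^2$.

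- If $W_1(A)\le r^2$, then $\sqrt{W_1}\le23A/\lambda$. Otherwise $(\sqrt{W_1}/r)^\nu<23A/(\lambda r)$, a case that cannot occur for $\nu=0$. Hence $W_1(A)\le\Psi_{2/\nu}(23A/\lambda)$.
- If $W_2(S)\le r^2$, then $W_2\le11^2S^2/\lambda$. Otherwise $(W_2/r^2)^{(1+\nu)/2}\le11^2S^2/(\lambda r^2)$. Hence $W_2(S)\le\Psi_{4/(1+\nu)}(11S/\sqrt\lambda)$.
- Finally, $80Z^2/\rho(Z^2)\le114\,\Psi_{3-\nu}(Z)/\lambda$. ∎

*Proof of Theorem 1.* By (7), Lemma 3 applies with

$$w_t=\|e_t\|^2,\qquad B_t=\|b_t\|,\qquad Q_t=hD_t^\gamma(b_t),\qquad M_t=b_t'(\eta s_t-u_t)/B_t,$$

where $M_t=0$ if $B_t=0$. Indeed, $Q_t\le h\gamma B_t^2/2\le B_t^2/2$, and Assumption 2 gives the lower bound on $\mathrm E_{t-1}Q_t$. Also $\mathrm E_{t-1}s_t=0$, so $\mathrm E_{t-1}M_t\le A_t$. This proves (2). Its first term vanishes by dominated convergence.

For $\nu=1$, take expectations in (7) and use $2B_tA_t\le\lambda B_t^2/2+2A_t^2/\lambda$. This gives

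$$\mathrm{MSE}_t\le(1-\lambda/2)\,\mathrm{MSE}_{t-1}+2\,\mathrm EA_t^2/\lambda+\mathrm EZ_t^2.\tag{11}$$

Iterating yields (3). ∎

*Proof of Corollary 1.1.* Put $\zeta=2(q+\eta\sigma)$. Then $A_t\le q$, $S_t\le\zeta$ and $\mathrm EZ_t^4\le\zeta^4$. We may take $\mathrm P(\bar Z>v)=\min\{1,\zeta^4/v^4\}$, so that $\mathrm E\bar Z^p\le4\zeta^p$ for $p\le3$. For small $q$ we have $\lambda=\alpha\eta/2$.

If $\eta=q^{2/3}$, both $q/\lambda$ and $\zeta/\sqrt\lambda$ are $O(q^{1/3})$. The last three terms of (2) are then $O(q^{2/3})$. If $\bar A=0$ and $\eta=q$, they are $O(\zeta^2/\lambda)=O(q)$. ∎

## C Proof of Theorem 2

*Part 1.* For a unit vector $v$, let $\Gamma_t(R,v):=\|T_t(Rv)\|-R$. Since $T_t$ is 1-Lipschitz, $\Gamma_t$ is nonincreasing in $R$ and $R$-Lipschitz in $v$. It also satisfies $-R\le\Gamma_t\le\|\xi_t\|$.

Fix $c>0$. Combine (6) with (5), taking the tangent at $cv$. As $R\to\infty$, pathwise,

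$$\|T_t(Rv)\|^2\le R^2-2\eta R\,\nabla g_t(cv)'v+O(1).$$

We have $\Gamma_t\le(\|T_t(Rv)\|^2-R^2)/(2R)$, and convexity gives $\nabla g_t(cv)'v\ge g_t(cv)/c$. Thus $\lim_R\Gamma_t(R,v)\le-\eta g_t(cv)/c$. Monotone convergence, followed by $c\to\infty$, gives $\lim_R\mathrm E\Gamma_t(R,v)\le-\eta\kappa$.

Choose $\delta\in(a,\eta\kappa)$. The open sets $\{v:\mathrm E\Gamma_t(R,v)<-\delta\}$ increase with $R$ and cover the unit sphere. By compactness, a single $R$ works for all $v$. Fix this $R$, and note that $\delta\le R$.

Let $Y_t=R+\|\xi_t\|$ and $\Gamma_t=\Gamma_t(R,x_t/\|x_t\|)$, using any fixed unit vector if $x_t=0$. Then $|\Gamma_t|\le Y_t$. Since $x_t$ is $\mathcal G_t$-measurable, $\mathrm E[\Gamma_t|\mathcal G_t]\le-\delta$.

If $\|x_t\|\ge R$, then $\|e_t\|\le\|x_t\|+\Gamma_t$. Otherwise $\|e_t\|\le Y_t$. In both cases,

$$\|e_t\|^2\le\|x_t\|^2+2\|x_t\|\Gamma_t+3Y_t^2.$$

Substitute $x_t=b_t-u_t$. With $B_t=\|b_t\|$ and $\tilde Z_t=2(Y_t+\|u_t\|)$, we get

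$$\|e_t\|^2\le B_t^2+2B_t\Gamma_t-2b_t'u_t+\tilde Z_t^2.$$

Now apply Lemma 3 with $\nu=0$, $\lambda=1/2$, $r=4(\delta-a)$ and

$$Q_t=\rho(B_t^2)B_t^2,\qquad M_t=\Gamma_t-\frac{b_t'u_t}{B_t}+\frac{Q_t}{2B_t},$$

where $M_t=0$ if $B_t=0$. Since $Q_t/(2B_t)\le\lambda r/2=\delta-a\le R$, we have $\mathrm E_{t-1}M_t\le0$ and $|M_t|\le\tilde Z_t$. The drift term of (2) is therefore zero.

The sequence $\{\tilde Z_t\}$ has an envelope in $L^3$. The sequence $\mathrm E_{t-1}\tilde Z_t^2\le8\,\mathrm EY_1^2+8\,\mathrm E_{t-1}\|u_t\|^2$ has one in $L^2$. So the other terms are bounded.

*Part 2.* Choose a unit vector $v$ with $\eta\lim_RK(Rv)/R<a$, and set $u_t=-av$. Let $g_t^\infty=\lim_Rg_t(Rv)/R$. Convexity gives $v'\nabla g_t(x)\le g_t^\infty$ for every $x$. For both filters, therefore,

$$v'e_t\ge v'e_{t-1}+a-\eta g_t^\infty.$$

By monotone convergence, $\eta\,\mathrm Eg_t^\infty<a$. Hence $\mathrm E[v'e_t]\to\infty$. ∎

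## D Proof of Theorem 3

*Part 1.* Write $k(x)=\mathrm ED_1^{1/\eta}(x)$. If the limit inferior is positive, then $\eta k(x)\ge\lambda\|x\|^2-C$ for some $\lambda\in(0,1/2]$ and $C<\infty$. Inequality (7) with $\gamma=1/\eta$ then gives (11) with an extra constant $C$. So the MSE is bounded.

Otherwise, choose points $v_j$ with $\|v_j\|^2\ge4^j(1+k(v_j))$. Let $V$ be $\mathcal F_0$-measurable and equal to $v_j$ with probability proportional to $2^{-j}/(1+k(v_j))$. Then $\mathrm Ek(V)<\infty$ and $\mathrm E\|V\|^2=\infty$.

Define an observation-driven state by $\theta_0^\star=\theta_{0|0}$ and

$$\theta_t^\star=\theta_{t|t-1}-x_t,\qquad x_t:=\min\{1,t/\|V\|\}\,V.$$

Let $p$ be the minimizer in $D_t^{1/\eta}(x_t)$. Then $\|e_t-p\|\le\eta\|s_t\|$ and $\|p-x_t\|^2\le2\eta D_t^{1/\eta}(x_t)$. Convexity gives $k(x_t)\le k(V)$, so

$$\sup_t\mathrm E\|e_t-x_t\|^2\le4\eta\,\mathrm Ek(V)+2\eta^2\,\mathrm E\|s_1\|^2<\infty.$$

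The increments $u_t=(e_{t-1}-x_{t-1})+(x_{t-1}-x_t)$ are thus bounded in $L^2$, because $\|x_t-x_{t-1}\|\le1$. Yet $\mathrm E\|x_t\|^2\uparrow\infty$, so $\mathrm{MSE}_t\to\infty$.

*Part 2, sufficiency.* The errors depend only on $e_0$ and $\{u_t,g_t\}$. We may therefore use the filtration generated by these sequences, with $X$ known at time zero. Each of $\{A_t\},\{S_t\},\{Z_t\}$ is then identically distributed.

We have $A_t=|X|$ in case (i) and $A_t=0$ otherwise. We have $S_t\le C(1+|X|)$ in cases (i) and (ii), while $S_t$ is constant in case (iii). Since $2/\nu\ge4/(1+\nu)\ge3-\nu$, the bound (2) is finite in each case.

*Part 2, necessity.* By symmetry, we may take the half-line to be the positive one. For large $L$, put $G_t=\max\{g_t'(L),0\}$. Convexity gives $G_t\le D_t(2L)/L+|s_t|$. Hence $\eta\,\mathrm EG_t\le c_1L^\nu$ for some $c_1>0$.

Both filters satisfy

$$T_t(x)\ge\min\{x,L\}-\eta G_t.$$

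For the ISD filter, either $T_t(x)\ge L$ or $T_t(x)=x-\eta g_t'(T_t(x))\ge x-\eta G_t$. For the ESD filter, $T_t$ is nondecreasing because $\eta\beta\le1$, so it suffices to evaluate it at $\min\{x,L\}$.

Let $U_0=0$ and $U_j=-(u_t+\dots+u_{t-j+1})$. Induction on $n\le t$ gives

$$e_t\ge\min\Big\{e_{t-n}+U_n,\ L+\min_{0\le j<n}U_j\Big\}-\eta\sum_{j=0}^{n-1}G_{t-j}.\tag{12}$$

Take $n=n(L)=\lfloor L^{1-\nu}/(8c_1)\rfloor$, for $L$ above a large constant $L_0$. By Markov's inequality, the subtracted term in (12) is at most $L/4$ with probability at least $1/2$. This event is independent of

$$E_L:=\Big\{U_n\ge L,\ \min_{0\le j<n}U_j\ge-L/4\Big\},$$

whose probability does not depend on $t$. When both events occur, either $e_{t-n}\le-L/4$ or $e_t\ge L/2$. Therefore

$$\mathrm P(|e_{t-n}|\ge L/4)+\mathrm P(|e_t|\ge L/4)\ge\mathrm P(E_L)/2.$$

Average over $t$, use $\mathrm Ee_t^2=\frac18\int_0^\infty L\,\mathrm P(|e_t|\ge L/4)\,\mathrm dL$, and apply Fatou's lemma:

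$$\liminf_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\mathrm{MSE}_t\ \ge\ \frac1{32}\int_{L_0}^\infty L\,\mathrm P(E_L)\,\mathrm dL.\tag{13}$$

We show that this integral diverges when the stated moment is infinite.

(i) Here $\mathrm P(E_L)\ge\frac12\mathrm P(|X|\ge L/n)$ and $L/n\sim8c_1L^\nu$. The integral diverges if $\mathrm E|X|^{2/\nu}=\infty$.

(ii) Given $X$, the sequence $\{U_j\}$ has the law of $\{|X|\sqrt n\,W(j/n)\}$ for a standard Brownian motion $W$. The event $\{W(1)\ge1,\ \min_{[0,1]}W\ge-1/8\}$ has some probability $c_2>0$. Hence

$$\mathrm P(E_L)\ge c_2\,\mathrm P\big(|X|/2\le L/\sqrt n\le|X|\big).$$

Now $L/\sqrt n\sim\sqrt{8c_1}\,L^{(1+\nu)/2}$. For large $|X|$, the last event therefore holds for all $L$ between $c_3|X|^{2/(1+\nu)}$ and $c_4|X|^{2/(1+\nu)}$, with constants $0<c_3<c_4$. By Tonelli's theorem, the integral diverges if $\mathrm E|X|^{4/(1+\nu)}=\infty$.

(iii) For $i\le n$, consider the event that the $i$-th summand of $U_n$ is at least $2L$, while all partial sums of the other summands lie in $[-L/4,L/4]$. These $n$ events are disjoint and contained in $E_L$. By Kolmogorov's inequality, the condition on the partial sums fails with probability at most $16n\,\mathrm EX^2/L^2$, which is below $1/2$ for large $L$. Thus

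$$\mathrm P(E_L)\ge\frac n4\,\mathrm P(|X|\ge2L),$$

and the integral diverges if $\mathrm E|X|^{3-\nu}=\infty$. ∎

## E Proof of Proposition 1

Fix $n$. Let $\tilde\theta_t$ be the value of the estimator when the last $n$ observations are replaced by zeros. It is $\mathcal F_{t-n}$-measurable. Given $\mathcal F_{t-n}$, the state $\theta_t^\star$ is Gaussian with variance $nq^2$. So $|\tilde\theta_t-\theta_t^\star|\ge q\sqrt n/2$ with conditional probability at least $1/2$.

By Markov's inequality, the conditional probability that one of the last $n$ observations is nonzero is at most $n\exp(\theta_{t-n}^\star+nq^2/2)$. This bound is below $1/4$ on an $\mathcal F_{t-n}$-measurable event whose probability tends to $1/2$ as $t\to\infty$. When all $n$ observations are zero, $\hat\theta_t=\tilde\theta_t$. Hence

$$\liminf_{t\to\infty}\mathrm E(\hat\theta_t-\theta_t^\star)^2\ge\frac12\cdot\frac14\cdot\frac{nq^2}4.$$

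Since $n$ is arbitrary, the claim follows. ∎
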